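# The Price of Committing to a High-Level Plan: Tight Bounds for Waypoint Tasks under Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Yin solve co-safe temporal logic tasks by fixing one path of the task automaton, called a high-level plan, and enforcing it as a multiple reach-avoid task. Under disturbance, this can take longer than choosing the path online. We determine how much longer, for time-invariant nonlinear systems of dimension at least two and tasks whose automaton moves only at finitely many point waypoints. We assume that the control dominates the disturbance at each waypoint, and that travelling from a waypoint to any state takes at most $\kappa$ times as long as coming back. If each automaton state offers at most $k$ waypoints, the best plan is at most $(1+\kappa)k^q-\kappa$ times slower than the best controller. Here $q=1$ for $\kappa=1$, and otherwise $q>1$ solves $(\kappa-1)^{1/q}+\kappa^{1/q}=(\kappa^2+\kappa-1)^{1/q}$. For $\kappa=1$, single integrators show that the factor $2k-1$ is exact. For every $\kappa>1$, we construct three-dimensional systems showing that the exponent $q$ cannot be lowered.

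## 1 Introduction

### 1.1 Motivations

Hamilton-Jacobi reachability handles nonlinear dynamics and adversarial disturbances, and much recent work extends it to temporal logic. Chen, Li and Yin [1] do so through *multiple reach-avoid* (MRA) tasks, in which targets are visited in a prescribed order. Given a co-safe linear temporal logic (LTL) formula, they select an accepting path of its automaton, called a *high-level plan*, and convert it to an MRA task. If that task is infeasible, they try another plan.

The plan is fixed before any disturbance is observed. A disturbance that can delay each of several goals may be unable to delay all of them at once, and a fixed plan cannot exploit this. No improvement of the MRA solver or of the search over plans recovers the loss. We therefore ask: if a task is feasible within time $T$, how long a horizon is needed before some high-level plan is feasible?

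### 1.2 Our Results

We call the worst-case ratio of the two horizons the *price of commitment*. We study it for time-invariant systems and tasks over point waypoints, with at most $k$ options at each automaton state. The dimension is at least two and the control dominates the disturbance at the waypoints (Assumption 1). Travel from a waypoint takes at most $\kappa$ times as long as travel back to it (Assumption 2).

For $\kappa\ge1$, put

$$
\alpha=\frac{\kappa-1}{\kappa^2+\kappa-1},\qquad \beta=\frac{\kappa}{\kappa^2+\kappa-1}.
$$

Let $q=1$ if $\kappa=1$. If $\kappa>1$, then $\alpha+\beta<1$, and we let $q>1$ be the unique solution of

$$
\alpha^{1/q}+\beta^{1/q}=1. \tag{1}
$$

Our results are as follows.

- The price is at most $(1+\kappa)k^q-\kappa$, regardless of the formula, the plan length, the dimension and the size of the disturbance (Theorem 1).
- For $\kappa=1$, the price is exactly $2k-1$. A planar single integrator already gives ratios approaching at least $k$ (Theorem 2).
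- For $\kappa>1$, the price is at least $\alpha k^q$, already in dimension three (Theorem 3). Thus any asymmetry makes it superlinear. For $\kappa=1.01$, $1.1$ and $2$, the exponent is about $1.14$, $1.26$ and $1.77$.
- A controller that chooses online among $j$ preselected plans can still lose a factor of order $(k/j)^q$ (Corollary 1).

### 1.3 Related Works

Remark 6 of [1] states that enumerating plans is complete when the automaton has no cycles except self-loops. The closest work to ours is by Hirsch, Sharpless and Herbert [2, Section III-B]. For the uncontrolled system $\dot x=d$ with two moving targets, they show that both targets may be reached for certain although neither order is guaranteed. In [3], they give exact decompositions that keep the order open. They also show that the recursion for ordered tasks can be inexact under disturbance. Our bounds concern the true feasible set of a plan and do not rely on that recursion. Festa and Vinter [4] give criteria under which the value of a game with a union of targets is the envelope of the single-target values.

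These works ask whether a decomposition is exact. To our knowledge, the worst-case size of the loss has not been determined before.

We borrow several ideas. Lemma 2 is the extremal aiming of Krasovskii and Subbotin [5]. Solvability sets that evolve separately until they touch are familiar from games with two pursuers [6]. Our merging of clusters resembles the ball construction [7]. The example in Section 5.2 imitates the rectangle process of bootstrap percolation [8], and Section 5.3 uses distances as coordinates, as in the Fréchet embedding.

### 1.4 Organizations

Section 2 collects tools and Section 3 states the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 draws consequences for plan enumeration, and Section 7 concludes.

## 2 Preliminary

**Notations.** We write $|\cdot|$ for the Euclidean norm, $e_j$ for the basis vectors and $\mathbf 1$ for the all-ones vector. The segment between $x$ and $y$ is $[x,y]$. Maxima and minima of vectors are coordinatewise.

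### 2.1 System and Trajectories

We use the time-invariant version of the model in [1],

$$
\dot x=f(x)+g(x)u+p(x)d,\qquad x\in\mathbb R^n,\ u\in\mathcal U,\ d\in\mathcal D,
$$

with $f,g,p$ bounded and Lipschitz and $\mathcal U,\mathcal D$ compact. Its Hamiltonian is

$$
H(x,\lambda)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}\lambda\cdot\big(f(x)+g(x)u+p(x)d\big).
$$

Controls $\mathbf u$ are measurable, and the disturbance uses non-anticipative strategies $\gamma$. The trajectory from $x$ is $\xi=\xi_x^{\mathbf u,\gamma}$. The controller *can force* a property if, for every $\gamma$, some $\mathbf u$ produces a trajectory with that property.

We use two standard facts. First, fixing an initial piece of $\mathbf u$ leaves a non-anticipative residual strategy, so guarantees of the controller can be chained. Second, the disturbance may change strategy when the trajectory first meets a closed set. It may do so repeatedly if the changes do not accumulate in finite time.

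### 2.2 Reachability with Deadlines

For a nonempty compact $C\subseteq\mathbb R^n\times[0,\infty)$ and $t\ge0$, define

$$
V_C(x,t)=\sup_\gamma\inf_{\mathbf u}\inf_{s\ge0}\operatorname{dist}\big((\xi_x^{\mathbf u,\gamma}(s),t+s),C\big),\qquad W(C)=\{V_C=0\}.
$$

Locally in $(x,t)$, only a bounded range of $s$ matters, so $V_C$ is continuous by Gronwall's inequality. As speeds are bounded, $W(C)$ is compact. It contains $C$ and is monotone in $C$.

**Lemma 1.** (a) If $C\subseteq W(C')$, then $W(C)\subseteq W(C')$.

(b) If $W(C_1),\dots,W(C_m)$ are pairwise disjoint, then $W(\bigcup_iC_i)=\bigcup_iW(C_i)$.

*Proof.* (a) Suppose $V_{C'}(x,t)>\varepsilon>0$. Choose $\gamma$ that keeps every trajectory at distance at least $\varepsilon$ from $C'$. Its residual strategies show that all these trajectories stay in $\{V_{C'}\ge\varepsilon\}$. This closed set misses the compact set $C$, so $V_C(x,t)>0$.

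(b) Take $(x,t)$ outside every $W(C_i)$. Choose $\zeta>0$ so that the closed $\zeta$-neighborhoods $N_i$ of these sets are disjoint and omit $(x,t)$. By compactness, there is $\varepsilon>0$ such that $V_{C_i}>\varepsilon$ at distance exactly $\zeta$ from $W(C_i)$.

The disturbance starts arbitrarily. Whenever the trajectory meets an $N_i$ other than the one met last, the disturbance changes to a strategy that keeps it at distance at least $\varepsilon$ from $C_i$. The changes do not accumulate, because the $N_i$ are separated. The trajectory stays at distance at least $\min\{\varepsilon,\zeta\}$ from every $C_i$, so $(x,t)\notin W(\bigcup_iC_i)$. The other inclusion is monotonicity. $\square$

The *travel time* from $x$ to a compact set $K$ is

$$
\rho(x,K)=\inf\{\tau\ge0:(x,0)\in W(K\times[0,\tau])\}\in[0,\infty].
$$

We write $\rho(x,y)$ when $K=\{y\}$. A finite infimum is attained, since $V_{K\times[0,\tau]}$ is continuous in $\tau$. Lemma 1(a) and time invariance give

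$$
\rho(x,K')\le\rho(x,K)+\sup_{y\in K}\rho(y,K'). \tag{2}
$$

Call a Lipschitz curve $z:[0,T]\to\mathbb R^n$ *trackable* if $H(z(t),\lambda)\ge\lambda\cdot\dot z(t)$ for almost all $t$ and all $\lambda$.

**Lemma 2.** (a) For every continuous vector field $\lambda(x,t)$ and all $T,\varepsilon>0$, the controller can force

$$
\lambda(\xi,t)\cdot\dot\xi\ge H(\xi,\lambda(\xi,t))-\varepsilon\quad\text{a.e. on }[0,T].
$$

(b) If $z$ is trackable, then from $z(0)$ the controller can force $\xi$ to stay arbitrarily close to $z$. In particular, $\rho(z(0),z(T))\le T$.

*Proof.* For (a), sample the state at short intervals and hold a control attaining the maximum in $H$. The claim follows from uniform continuity on compact sets. For (b), take $\lambda=z(t)-x$. We have $|H(x,\lambda)-H(z,\lambda)|\le c|\lambda||x-z|$ for a constant $c$, so $\frac{d}{dt}|\xi-z|^2\le2c|\xi-z|^2+2\varepsilon$. Apply Gronwall's inequality. $\square$

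## 3 Problem Formulation

As in [1], a co-safe formula without the next operator is represented by a deterministic automaton $(S,s_0,\Sigma,\delta,S_F)$. The transition function may be partial, and repeating a letter does not change the state. Letters are generated by a labeling function $L$.

**Definition 1 (Waypoint tasks).** In a *waypoint task*, $L(x)=\emptyset$ outside a finite set of points, called *waypoints*, and $\delta(s,\emptyset)=s$ for all $s$. A waypoint $a$ is an *option* at $s\notin S_F$ if $\delta(s,L(a))$ is defined and differs from $s$.

The run of a trajectory changes state when an option is met. It fails at an undefined transition and stops on acceptance. We take $s_0\notin S_F$ and an initial state $x_0$ that is not a waypoint. A *high-level plan* is a path $\eta=s_0s_1\dots s_N$ of the automaton with $s_N\in S_F$ and $s_i\ne s_{i+1}$. Define

$$
\begin{aligned}
T_{\rm opt}&=\inf\{T:\text{the controller can force acceptance by time }T\},\\
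T_{\rm plan}&=\inf_\eta\,\inf\{T:\text{the controller can force the run }\eta\text{ by time }T\}.
\end{aligned}
$$

The condition in the second line is written $x_0\in\mathsf{Fea}(0,T,\eta)$ in [1]. Clearly $0<T_{\rm opt}\le T_{\rm plan}$.

**Assumption 1.** We have $n\ge2$, and $H(a,\lambda)>0$ for every waypoint $a$ and every $\lambda\ne0$.

**Assumption 2.** For some $\kappa\ge1$, we have $\rho(a,x)\le\kappa\rho(x,a)$ for every waypoint $a$ and every state $x$.

For example, $\dot x=u+d$ satisfies Assumption 2 with $\kappa=1$ whenever $\mathcal U=-\mathcal U$ and $\mathcal D=-\mathcal D$.

**Problem 1.** Determine $\mathsf{Price}(k,\kappa)$, the supremum of $T_{\rm plan}/T_{\rm opt}$ over all systems, waypoint tasks and initial states such that Assumptions 1 and 2 hold, each automaton state has at most $k$ options, and $T_{\rm opt}<\infty$.

## 4 Upper Bound on the Price

Write $\Pi_k=(1+\kappa)k^q-\kappa$. The proof has three steps.

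1. **Simultaneous delay.** A single disturbance strategy delays each of $k$ waypoints by nearly a fraction $1/\Pi_k$ of its travel time (Proposition 1).
2. **Exact legs.** A waypoint can be hit exactly, avoiding the others, in essentially its travel time (Lemma 4).
3. **Extraction of a plan.** Any accepting trajectory against the delaying strategy then supplies a good plan (Theorem 1).

We begin with the inequality that determines $q$.

**Lemma 3.** Let $G(x,y)=(x^{1/q}+y^{1/q})^q$. For $0\le x\le y$,

$$
x+y\le\min\{x+\kappa y,\ (1+\kappa)x+y\}\le G(x,y).
$$

*Proof.* The first inequality is clear. We have $\alpha+\kappa\beta=(1+\kappa)\alpha+\beta=1$. Hence the minimum is linear on the cone spanned by $(0,1)$ and $(\alpha,\beta)$, and on the cone spanned by $(\alpha,\beta)$ and $(1,1)$. As $G$ is concave and homogeneous, it suffices to check these three points. At the first two, both sides equal $1$. At the third, concavity and symmetry give

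$$
G(1,1)\ge\frac{2}{\alpha+\beta}=\frac{2(\kappa^2+\kappa-1)}{2\kappa-1}\ge1+\kappa.\qquad\square
$$

**Proposition 1.** Let Assumption 2 hold. Let $a_1,\dots,a_m$ be waypoints with $m\le k$, and let $t_i\ge0$ satisfy $\Pi_kt_i<\rho(x,a_i)$. Then the disturbance has a strategy under which no trajectory from $x$ meets any $a_i$ during $[0,t_i]$.

*Proof.* For nonempty $A\subseteq\{1,\dots,m\}$, define

$$
C_A=\bigcup_{i\in A}\{a_i\}\times[0,t_i],\quad R_A(y)=\max_{i\in A}\big(t_i+\rho(a_i,y)\big),\quad O_A=(1+\kappa)\Big(\sum_{i\in A}t_i^{1/q}\Big)^q.
$$

Let $X_A$ be the projection of $W(C_A)$ to $\mathbb R^n$. If $R_A(y)$ is finite, then $C_A\subseteq W(\{y\}\times[0,R_A(y)])$. Lemma 1(a) therefore gives

$$
\rho(z,y)\le R_A(y)\qquad\text{for all }z\in X_A,\ y\in\mathbb R^n. \tag{3}
$$

Start with singleton clusters. Merge two clusters $A,B$ whenever $W(C_A)$ meets $W(C_B)$, until no merge is possible. We claim that every cluster $A$ formed in this process satisfies:

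(i) $R_A(a_j)\le O_A-\kappa t_j$ for all $j\in A$.

(ii) If $y\in\mathbb R^n$ and $c\ge0$ satisfy $\rho(a_j,y)\le c+\kappa R_A(a_j)$ for all $j\in A$, then $R_A(y)\le c+O_A$.

Both hold for $A=\{j\}$, where $R_A(a_j)=t_j$. Suppose they hold for clusters $A,B$ that merge into $P$, with $O_A\le O_B$. Note that $O_P=G(O_A,O_B)$.

Pick $z\in X_A\cap X_B$. Assumption 2 and (3) give $\rho(a_j,z)\le\kappa R_A(a_j)$ for $j\in A$, so $R_A(z)\le O_A$ by (ii). By (2) and (3),

$$
R_A(y)\le R_A(z)+\rho(z,y)\le O_A+R_B(y)\quad\text{for all }y.
$$

The same holds with $A$ and $B$ exchanged. Since $R_P=\max\{R_A,R_B\}$, we obtain

$$
R_P\le O_A+R_B,\qquad R_P\le O_B+R_A. \tag{4}
$$

Together with $O_A+O_B\le O_P$, this proves (i) for $P$.

Now let $y,c$ satisfy the hypothesis of (ii) for $P$. By (4), they satisfy it for $A$ with constant $c+\kappa O_B$, and for $B$ with constant $c+\kappa O_A$. Thus

$$
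R_A(y)\le c+O_A+\kappa O_B,\qquad R_B(y)\le c+\kappa O_A+O_B.
$$

The first bound is the larger, so it bounds $R_P(y)$. The second, combined with (4), gives $R_P(y)\le c+(1+\kappa)O_A+O_B$. Lemma 3 yields $R_P(y)\le c+O_P$, which proves the claim.

Suppose $(x,0)\in W(C_{\{1,\dots,m\}})$. By Lemma 1(b), $x\in X_A$ for some final cluster $A$. Let $j\in A$ have the largest $t_j$. Then (3) and (i) give

$$
\rho(x,a_j)\le O_A-\kappa t_j\le\Pi_kt_j,
$$

a contradiction. Hence $V_{C_{\{1,\dots,m\}}}(x,0)>0$, and the strategy exists. $\square$

Travel times are defined by approximate arrival, and a route may pass through unwanted waypoints. The next lemma removes both difficulties.

**Lemma 4.** Let Assumption 1 hold, let $b$ be a waypoint, and let $T>\rho(x,b)$. From $x$, the controller can force arrival at $b$ by time $T$ while meeting no waypoint other than $x$ and $b$.

*Proof.* There is $\mu>0$ such that $H(z,\lambda)\ge\mu|\lambda|$ for $z$ near the waypoints, so curves of speed $\mu$ are trackable there. Take an open ball of small radius $r$ about a waypoint $a$. We first note:

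$(*)$ From any point of the ball, the controller can force exact arrival at any other within time $4r/\mu$. It can stay in the ball, and can avoid $a$ unless $a$ is one of the two points.

Indeed, since $n\ge2$, a suitable path of length at most $3r$ exists. Track it with tolerance $\varepsilon$. Then repeatedly track the segment to the destination, with tolerances $\varepsilon/2,\varepsilon/4,\dots$. The times are summable and the limit is the destination. Taking $\varepsilon$ small proves $(*)$.

For a set $F$ of waypoints other than $b$, and $y\notin F$, let $\tau_F(y)$ be the infimal time in which the controller can force arrival at $b$ while avoiding $F$. By $(*)$, $\tau_\emptyset\le\rho(\cdot,b)$. By induction, it suffices to prove $\tau_{F'}\le\tau_F$ outside $F'=F\cup\{a\}$, for a waypoint $a\notin F\cup\{b\}$. By $(*)$, $\tau_{F'}(y)$ has a limit $\ell\in[0,\infty]$ as $y\to a$.

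Fix a real $t<\ell$ and a small sphere about $a$ on which $\tau_{F'}>t$. Define a strategy $\gamma_a$ from $a$ as follows. It plays arbitrarily until the sphere is met, say at $y$. It then plays a strategy witnessing $\tau_{F'}(y)>t$ until the trajectory returns to $a$, and repeats. Against $\gamma_a$, reaching $b$ while avoiding $F$ takes longer than $t$.

Now take $y\notin F'$, $T'>\tau_F(y)$ and any $\gamma$. Modify $\gamma$ so that it changes to $\gamma_a$ at the first visit to $a$. Some control reaches $b$ by time $T'$ against the modified strategy, avoiding $F$. If it also avoids $a$, it succeeds against $\gamma$.

Otherwise, it first meets $a$ by time $T'-t$. When $\ell=\infty$, choosing $t>T'$ excludes this case. When $\ell<\infty$, choose $t=\ell-\varepsilon$ and interrupt the control just before it meets $a$, at a point where $\tau_{F'}<\ell+\varepsilon$. From there the controller reaches $b$ against $\gamma$, avoiding $F'$, by total time $T'+2\varepsilon$. Hence $\tau_{F'}(y)\le\tau_F(y)$. $\square$

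**Theorem 1.** For all $k\ge1$ and $\kappa\ge1$, we have $\mathsf{Price}(k,\kappa)\le(1+\kappa)k^q-\kappa$.

*Proof.* Fix $T>T_{\rm opt}$ and $\Pi>\Pi_k$. Initially, and after each change of automaton state, let $x$ be the current position and let the $a_i$ be the current options. The point $x$ is not an option, because repeating a letter does not change the state and $x_0$ is not a waypoint. So $\rho(x,a_i)>0$, and the disturbance can start the strategy of Proposition 1 with

$$
t_i=\min\{\rho(x,a_i)/\Pi,\ T\}.
$$

These changes do not accumulate, since waypoints are separated.

Some control achieves acceptance by time $T$ against this strategy. Let $b_1,\dots,b_N$ be the options it meets, and put $b_0=x_0$. Each leg lasts longer than its $t_i$ and at most $T$, so that $t_i$ is less than $T$. Summing over the legs gives

$$
\sum_{j=1}^N\rho(b_{j-1},b_j)<\Pi T.
$$

By Lemma 4, the controller can force these same legs against every strategy, in total time at most $\Pi T$ and without triggering other transitions. The run is then always the same plan, so $T_{\rm plan}\le\Pi T$. $\square$

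## 5 Matching Lower Bounds

### 5.1 The Task and a Basic Maneuver

All our examples use $2k$ distinct waypoints $a_i,a_i'$, each carrying its own proposition, and the formula

$$
\varphi_k=\bigvee_{i=1}^k\Diamond(a_i\wedge\Diamond a_i'),\qquad\text{where }\Diamond\psi=\mathrm{True}\ U\ \psi.
$$

The non-accepting states of its minimal automaton record the set $I$ of indices for which $a_i$ has been visited. The options are $a_i$ for $i\notin I$ and $a_i'$ for $i\in I$, so there are $k$ of them. The only cycles are self-loops.

A realizable plan fixes the first $a_i$ to be visited. Under Assumption 1, using $(*)$ for exact arrival, we therefore have

$$
T_{\rm plan}\ge\min_i\rho(x_0,a_i),\qquad T_{\rm opt}\le\rho(x_0,\{a_1,\dots,a_k\})+\max_i\rho(a_i,a_i'). \tag{5}
$$

The controller gains time by moving toward two sides of a rectangle at once and letting the disturbance decide which side is reached.

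**Lemma 5.** Let $v_1,v_2\in\mathbb R^n$ have disjoint supports and norms at most $\ell$. Let $E=w+[0,v_1]+[0,v_2]$. Suppose that, on a neighborhood of $E$,

$$
H(x,\lambda)\ge\mu|\lambda|_1+M(|\lambda|_1-|\lambda|),
$$

where $\mu\ge0$ and $M>0$. Then every $x\in E$ satisfies

$$
\rho\big(x,[w,w+v_1]\cup[w,w+v_2]\big)\le\frac{2\ell}{2\mu+(2-\sqrt2)M}.
$$

*Proof.* We may assume $v_1,v_2\ne0$. Put $\theta_i(x)=v_i\cdot(x-w)/|v_i|^2$ and, for large $\Lambda$,

$$
\psi=\theta_1+\theta_2+\Lambda\operatorname{dist}(\cdot,E)^2.
$$

Where $\theta_1,\theta_2\ge0$, we have $v_i\cdot\nabla\psi=1+2\Lambda|v_i|^2\max\{\theta_i-1,0\}\ge1$. So the restrictions of $\nabla\psi$ to the support of $v_1$ and to its complement have norms $n_1,n_2\ge1/\ell$. Consequently $|\nabla\psi|_1\ge2/\ell$ and

$$
|\nabla\psi|_1-|\nabla\psi|\ge n_1+n_2-\sqrt{n_1^2+n_2^2}\ge(2-\sqrt2)/\ell.
$$

Apply Lemma 2(a) with $\lambda=-\nabla\psi$. Near $E$, and until some $\theta_i$ vanishes, $\psi$ is nonnegative and decreases at rate at least $(2\mu+(2-\sqrt2)M)/\ell-\varepsilon$. Initially $\psi\le2$, so the state stays within $\sqrt{2/\Lambda}$ of $E$. Some $\theta_i$ must vanish by the time $\psi$ would reach zero, and the state is then within $\sqrt{2/\Lambda}$ of one of the two sides. Let $\varepsilon\to0$ and $\Lambda\to\infty$. $\square$

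### 5.2 Single Integrators

For $M>0$, consider

$$
\dot x=(1+M)u+Md,\qquad |u|_\infty\le1,\quad|d|\le1. \tag{6}
$$

Here $H(x,\lambda)=|\lambda|_1+M(|\lambda|_1-|\lambda|)$, so segments traversed with $|\dot z|_\infty=1$ are trackable. The constant disturbance $\mp e_j$ enforces $\pm\dot x_j\le1$. Hence $\rho(x,y)=|x-y|_\infty$. For $n\ge2$, both assumptions hold with $\kappa=1$.

**Theorem 2.** For every $k\ge1$, $\mathsf{Price}(k,1)=2k-1$. For system (6) in the plane, the supremum of $T_{\rm plan}/T_{\rm opt}$ is at least $k$.

*Proof.* The upper bound is Theorem 1, and the case $k=1$ is trivial.

Suppose two axis-parallel boxes share a point $w$. Each coordinate interval of their bounding box is the union of their own intervals. So each point of the bounding box equals $w+v_1+v_2$, where $v_1,v_2$ have disjoint supports and $[w,w+v_i]$ lies in the $i$th box. By Lemma 5, its travel time to the union of the boxes is $O(1/M)$.

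Take $n=k$ and $x_0=0$, and define

$$
(a_i)_j=\begin{cases}2(k-j+i)-1,&j\ge i,\\ 2(k-i)+1,&j<i.\end{cases}
$$

For each $j$, the intervals $(a_i)_j+[-1,1]$, taken in the order $i=1,\dots,k$, tile $[0,2k]$. Each one after the first touches the union of its predecessors. Thus the cube $a_i+[-1,1]^k$ meets the bounding box of the earlier cubes, and the final bounding box is $[0,2k]^k$. Induction and (2) give

$$
\rho(0,\{a_1,\dots,a_k\})\le1+O(1/M),
$$

whereas $\rho(0,a_i)=(a_i)_i=2k-1$. Place $a_i'$ within $1/M$ of $a_i$, apply (5), and let $M\to\infty$.

In the plane, the same argument applies to $a_i=(2i-1,\,2(k-i)+1)$, for which $|a_i|_\infty\ge k$. $\square$

### 5.3 Balanced Trees

Now fix $\kappa>1$. We first design a table of travel times that makes the merges in Proposition 1 as costly as possible. Section 5.4 builds a system from this table.

Take a rooted binary tree with leaves $1,\dots,m$, where $m\ge2$, and identify each node with its set of leaves. Give each node $A$ a size $O_A>0$. Call the tree *balanced* if every node $P$ with children $A,B$ satisfies

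$$
O_P=\max\{O_A+\kappa O_B,\ O_B+\kappa O_A\},\qquad(\kappa-1)\max\{O_A,O_B\}\le\kappa\min\{O_A,O_B\}. \tag{7}
$$

For a leaf $l$, set $r_l(\{l\})=t_l=O_{\{l\}}/(1+\kappa)$ and $c_{ll}=0$. If $P$ has children $A,B$, taken in either order, set

$$
r_l(P)=r_l(A)+O_B,\qquad c_{lj}=\kappa r_l(A)+r_j(B)\qquad(l\in A,\ j\in B).
$$

Define vectors in $\mathbb R^m$ by

$$
c_l=(c_{l1},\dots,c_{lm}),\qquad b_A=\max_{l\in A}(c_l+t_l\mathbf 1),\qquad w_P=\min\{b_A,b_B\}.
$$

The vectors $b_A-w_P$ and $b_B-w_P$ are nonnegative and have disjoint supports. Also $b_P=b_A+b_B-w_P$.

**Lemma 6.** In a balanced tree, every node $P$ and all $l,i\in P$ satisfy:

(a) $O_P=\max_{j\in P}(t_j+\kappa r_j(P))$ and $O_P\le(1+\kappa)r_l(P)$;

(b) $(b_P)_l=r_l(P)$;

(c) $|r_l(P)-r_i(P)|\le c_{li}$.

*Proof.* We use induction, the case of a leaf being immediate. Let $P$ have children $A,B$, with $l\in A$.

The identity in (a) follows from the first part of (7). The second part gives $O_P\le O_A+(1+\kappa)O_B\le(1+\kappa)r_l(P)$.

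For (b), we have $(b_A)_l=r_l(A)$, while (a) gives $(b_B)_l=O_B+r_l(A)=r_l(P)$.

In (c), the difference is the same at all common ancestors, so we may assume $i\in B$. By (7) and (a), $O_B-O_A\le O_B/\kappa\le2r_i(B)$. Hence

$$
r_l(P)-r_i(P)=r_l(A)-r_i(B)+O_B-O_A\le r_l(A)+r_i(B).
$$

The opposite difference has the same bound by symmetry, and this bound is at most $c_{li}$. $\square$

Coordinate $i$ will be a lower bound on the time needed to reach waypoint $i$. Assumption 2 then corresponds to the convex set

$$
Q=\{y\in\mathbb R^m:|y-c_i|_\infty\le\kappa y_i\text{ for all }i\}.
$$

**Lemma 7.** In a balanced tree, all the vectors $b_A$ and $w_P$ belong to $Q$.

*Proof.* The set $Q$ is defined by the inequalities

$$
\text{(I)}\ \ y_j\le c_{ij}+\kappa y_i,\qquad\text{(II)}\ \ c_{ij}\le\kappa y_i+y_j.
$$

Both are preserved by maxima and by adding $t\mathbf 1$ with $t\ge0$. Inequality (I) is also preserved by minima. It therefore suffices to show that $c_l\in Q$ and that $w_P$ satisfies (II).

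*The vectors $c_l$.* We need $|c_{lj}-c_{ij}|\le\kappa c_{li}$ for $l\ne i$. Let $A\ni l$ and $B\ni i$ be siblings, with parent $P$.

- If $j\notin P$, the difference is $\kappa|r_l(P)-r_i(P)|$, and Lemma 6(c) applies.
- If $j\in B$, Lemma 6(b) and (c) give $c_{ij}\le r_j(B)\le r_i(B)+c_{ij}$. Hence $0\le c_{lj}-c_{ij}\le c_{li}$.
- If $j\in A$, exchanging the roles gives $0\le c_{ij}-c_{lj}\le c_{il}\le\kappa c_{li}$.

*The vector $w=w_P$.* Let $A,B$ be the children of $P$. We have $w_i=r_i(A)$ for $i\in A$ and $w_i=r_i(B)$ for $i\in B$.

For $j\notin P$, let $A'\supseteq P$ and $B'\ni j$ be siblings. The number $\Delta=r_l(A')-r_l(P)\ge0$ does not depend on $l\in P$. Put $\omega_j=\kappa\Delta+r_j(B')$. For $l\in P$, we then have

$$
c_{lj}=\kappa r_l(P)+\omega_j,\qquad c_{jl}\le r_l(P)+\kappa\omega_j. \tag{8}
$$

By Lemma 6(a), $(b_A)_j=O_A+\kappa O_B+\omega_j$, and the maximum defining it is attained at a leaf independent of $j$. The analogous statement holds for $B$. So there is one leaf $l^*\in P$ such that

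$$
w_j=t_{l^*}+c_{l^*j}=\min\{O_A+\kappa O_B,\ O_B+\kappa O_A\}+\omega_j\quad\text{for all }j\notin P.
$$

Put $O=\max\{O_A,O_B\}$. By (7), $w_j\ge\kappa O+\omega_j$ for $j\notin P$. Also $r_i(P)\le w_i+O$ for $i\in P$. We now check (II) in four cases.

- If $i,j\in P$, it holds because $r_i$ and $r_j$ increase toward the root.
- If $i,j\notin P$, it follows from $c_{l^*}\in Q$.
- If $i\in P$ and $j\notin P$, (8) gives $c_{ij}\le\kappa w_i+\kappa O+\omega_j\le\kappa w_i+w_j$.
- If $i\notin P$ and $j\in P$, (8) gives $c_{ij}\le w_j+O+\kappa\omega_i\le w_j+\kappa w_i$. $\square$

### 5.4 Realization in Three Dimensions

Each node of the tree will occupy a cube. The next lemma connects the cubes by a system without disturbance.

**Lemma 8.** Let $Z\subset\mathbb R^3$ be a finite union of disjoint horizontal translates of a closed axis-parallel cube. Let $v:Z\to\mathbb R^m$ be affine and independent of $x_3$ on each cube, and let $\nu>0$. Then $v$ has a smooth extension to $\mathbb R^3$ for which there is a system

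$$
\dot x=\sigma(x)u_0+h(x)u_1,\qquad u_0\in\mathbb R^3,\ |u_0|\le1,\quad u_1\in[-1,1], \tag{9}
$$

with $\sigma,h$ bounded and Lipschitz and $\inf\sigma>0$, such that:

(a) every velocity of (9) satisfies $|Dv(x)\dot x|_\infty\le1$;

(b) the minimal time $\rho_0$ of (9) satisfies $\rho_0(x,y)\le|v(x)-v(y)|_\infty+\nu$ for all $x,y\in Z$.

*Proof.* Let $\|Dv\|$ be the operator norm from $|\cdot|$ to $|\cdot|_\infty$, and let $c$ bound it on $Z$. Fix a small $\theta>0$. Choose finitely many pairs of points of $Z$ that approximate every pair in $Z\times Z$, in the same cubes and to within $\theta^2/(1+c)$ in each entry. Choose them so that all their horizontal projections are distinct.

Join each pair by a smooth embedded arc that rises vertically from both ends to a height above the cubes and stays above them in between. In $\mathbb R^3$, the arcs can be taken disjoint. Keep $v$ constant on the vertical ends. On the rest of each arc, let $v$ move smoothly and monotonically along the segment between its end values.

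Near each point of $Z$ or of an arc, this map is the restriction of a smooth map. A partition of unity gives a smooth, compactly supported extension $v$. Likewise, extend the unit tangents of the arcs to a smooth, compactly supported field $\tau$. With $\ell$ the largest arc length, define

$$
\sigma=\frac{\theta}{1+\|Dv\|},\qquad h=\frac{(1-\theta)\tau}{|Dv\,\tau|_\infty+\theta/\ell}.
$$

Property (a) is immediate. Given $x,y\in Z$, take the arc of an approximating pair. Moving from $x$ to its start, and from its end to $y$, takes at most $\theta$ each. Traversing it takes at most $(|v(x)-v(y)|_\infty+2\theta^2+\theta)/(1-\theta)$. Since $v$ is bounded on $Z$, (b) holds for small $\theta$. $\square$

Trajectories of (9) can be reversed, so $\rho_0$ is symmetric.

**Proposition 2.** Let $\kappa>1$ and $\varepsilon>0$. Take a balanced tree with $m$ leaves, root $J$, and all $t_l\le1$. Then there is an instance of $\varphi_m$ in $\mathbb R^3$ that satisfies Assumptions 1 and 2, with

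$$
T_{\rm opt}\le1+2\varepsilon,\qquad\rho(x_0,a_i)\ge r_i(J)\quad\text{for all }i.
$$

*Proof.* *Construction.* Give each node $A$ its own cube $Z_A$, as in Lemma 8, with local coordinates $y\in[-\zeta,1+\zeta]^3$. On the cube of a leaf $l$, set $v=c_l$. On the cube of a node $P$ with children $A,B$, set

$$
v=\varepsilon\mathbf 1+w_P+y_1(b_A-w_P)+y_2(b_B-w_P).
$$

For $y\in[0,1]^3$, Lemma 7 and convexity give $v-\varepsilon\mathbf 1\in Q$. Hence $|v-c_i|_\infty\le\kappa v_i-(\kappa-1)\varepsilon$ there. Let $Z^*$ be the union of the cubes of internal nodes. For small $\zeta$,

$$
|v-c_i|_\infty\le\kappa v_i-(\kappa-1)\varepsilon/2\quad\text{on }Z^*\text{, for all }i. \tag{10}
$$

Apply Lemma 8 with $\nu\le(\kappa-1)\varepsilon/2$. Let $\chi:\mathbb R^3\to[0,1]$ be Lipschitz, zero outside $Z^*$, and equal to one near the unit cubes of the internal nodes. Our system is

$$
\dot x=\sigma(x)u_0+h(x)u_1+M\chi(x)(u_2+d),\qquad u_2\in[-1,1]^3,\quad d\in[e_1,e_2].
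$$

Let $a_l,a_l'$ be two points of the cube of leaf $l$. Let $x_0$ be the point $(1,1,0)$ of $Z_J$, so that $v(x_0)=b_J+\varepsilon\mathbf 1$.

The Hamiltonian is

$$
H(x,\lambda)=\sigma|\lambda|+|h\cdot\lambda|+M\chi\,\big(|\lambda|_1+\min\{\lambda_1,\lambda_2\}\big).
$$

The last bracket is at least $|\lambda|_1-|\lambda|\ge0$. So Assumption 1 holds, trajectories of (9) are trackable, and $\rho\le\rho_0$. The bracket is also at least $\max\{\lambda_1,\lambda_2\}$, so the velocities $Me_1$ and $Me_2$ are trackable where $\chi=1$.

*Each waypoint can be defended.* Fix $i$. On each cube of $Z^*$, the gradient $\nabla v_i$ is a nonnegative multiple of $e_1$ or of $e_2$. Let $\gamma_i$ play that basis vector from the time the cube is met until another cube of $Z^*$ is met. Then $\nabla v_i\cdot(u_2+d)\ge0$ wherever $\chi>0$. By Lemma 8(a),

$$
\tfrac{d}{dt}v_i(\xi)\ge-1\quad\text{under }\gamma_i. \tag{11}
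$$

Since $v_i(a_i)=0$, Lemma 6(b) gives $\rho(x_0,a_i)\ge v_i(x_0)\ge r_i(J)$.

*Assumption 2 holds.* Let $a\in\{a_i,a_i'\}$ and let $x$ be any state. Against $\gamma_i$, there are trajectories from $x$ that reach a point $z$ arbitrarily close to $a$, at a time $T$ exceeding $\rho(x,a)$ by arbitrarily little.

If such a trajectory misses $Z^*$, it solves (9), so $\rho_0(a,x)\le T+\rho_0(a,z)$. Otherwise, let it first meet $Z^*$ at the point $x'$ and time $T_1$. Then $\rho_0(x',x)\le T_1$. By Lemma 8(b), (10) and (11),

$$
\rho_0(a,x')\le\kappa v_i(x')\le\kappa\big(T-T_1+v_i(z)\big).
$$

Hence $\rho_0(a,x)\le\kappa T+\kappa v_i(z)$. Letting $z\to a$ in the two cases gives $\rho(a,x)\le\rho_0(a,x)\le\kappa\rho(x,a)$.

*Some waypoint is reached quickly.* Start at the point $(1,1,0)$ of $Z_P$, and apply Lemma 5 to the square $[0,1]^2\times\{0\}$ with $w=0$. Then move along the side reached, with velocity $Me_1$ or $Me_2$. By (2), the travel time to $\{(1,0,0),(0,1,0)\}$ is $O(1/M)$.

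At each of these two points, $v=b_A+\varepsilon\mathbf 1$ for a child $A$ of $P$. If $A$ is internal, $v$ has the same value at the point $(1,1,0)$ of $Z_A$, which is therefore within time $\nu$. If $A$ is a leaf $l$, then $a_l$ is within time $t_l+\varepsilon+\nu$. Finally, $\rho(a_l,a_l')\le\nu$. Descending the tree and using (2) and (5), we get

$$
T_{\rm opt}\le1+\varepsilon+m\nu+O(m/M).
$$

Choose $\nu$ small and $M$ large. $\square$

**Theorem 3.** For every $\kappa>1$ and $k\ge1$,

$$
\frac{\kappa-1}{\kappa^2+\kappa-1}\,k^q\ \le\ \mathsf{Price}(k,\kappa)\ \le\ (1+\kappa)k^q-\kappa.
$$

The lower bound holds already for systems in $\mathbb R^3$.

*Proof.* The upper bound is Theorem 1. The lower bound is trivial unless $\alpha k^q>1$. In that case, start from a root of size $(1+\kappa)\alpha k^q$. Split every node of size $O>1+\kappa$ into children of sizes $\alpha O$ and $\beta O$. The tree is finite. It is balanced because $\alpha\le\beta$, $\alpha+\kappa\beta=1$ and $(\kappa-1)\beta=\kappa\alpha$.

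Every leaf has $\alpha<t_l\le1$. By (1), splitting preserves the sum of the $1/q$-th powers of the sizes, so $\sum_lt_l^{1/q}=\alpha^{1/q}k$. Thus there are at most $k$ leaves. Lemma 6(a) gives $r_i(J)\ge\alpha k^q$ for all $i$. Apply Proposition 2 and (5), and let $\varepsilon\to0$. $\square$

**Remark 1.** Assumption 2 cannot be dropped. The tree with two leaves and $t_1=t_2=1$ is balanced and has $r_i(J)=2+\kappa$. Hence $\mathsf{Price}(2,\kappa)\ge2+\kappa$, which is unbounded in $\kappa$.

## 6 Consequences for Plan Enumeration

### 6.1 A Planar Case Study

Take system (6) in the plane and the formula $\varphi_2$. Let $x_0=0$, $a_1=(3,1)$, $a_2=(1,3)$ and $|a_i'-a_i|_\infty=\varepsilon$. The segments from $(2,2)$ to $(2,0)$ and to $(0,2)$ lie within travel time $1$ of $a_1$ and $a_2$, respectively. Lemma 5 and (5) give

$$
T_{\rm plan}\ge3,\qquad T_{\rm opt}\le1+\frac{4}{2+(2-\sqrt2)M}+\varepsilon.
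$$

For every $M>0$ and small enough $\varepsilon$, there is thus a horizon at which the task is feasible but no plan is. The completeness statement in [1, Remark 6] therefore fails even for a fully actuated single integrator with static labels and an arbitrarily small disturbance.

### 6.2 Keeping Several Plans

One might preselect $j$ plans and let the controller decide online which of them to complete. Let $T_j$ be the infimal horizon for this, over all selections.

**Corollary 1.** Let $1\le j\le k$. Over the instances in Problem 1, the supremum of $T_j/T_{\rm opt}$ is at least $(2k-1)/(2j-1)$ for $\kappa=1$, and at least $\frac{\alpha}{1+\kappa}(k/j)^q$ for $\kappa>1$.

*Proof.* In the examples of Theorems 2 and 3, a selection of $j$ plans allows at most $j$ choices for the first $a_i$ visited. Proposition 1, applied to these waypoints, gives $T_j\ge\min_i\rho(x_0,a_i)/\Pi_j$. Substitute the bounds from those examples. $\square$

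**Remark 2.** The gaps in Theorems 2 and 3 persist when each waypoint is replaced by a small ball. Enlarging the labeled sets cannot increase $T_{\rm opt}$ for $\varphi_k$. The lower bound on $T_{\rm plan}$ drops by at most the radius in Theorem 2. It is unchanged in Theorem 3 if the balls lie in the leaf cubes. Our upper bound is proved only for point waypoints.

## 7 Conclusion

For waypoint tasks under Assumptions 1 and 2, fixing a high-level plan costs a worst-case factor of exactly $2k-1$ when $\kappa=1$, and of order $k^q$ with $q>1$ for each fixed $\kappa>1$. Plan enumeration is therefore complete up to a stretch of the horizon that does not depend on the plan length. In the worst case, bringing this stretch down to a constant requires keeping a number of plans proportional to $k$ open during execution. Upper bounds for large regions or time-varying tasks, and the exact constant for $\kappa>1$, remain open.

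## References

[1] Y. Chen, S. Li, and X. Yin. Control synthesis for multiple reach-avoid tasks via Hamilton-Jacobi reachability analysis. arXiv:2509.10896, 2025.

[2] D. Hirsch, W. Sharpless, and S. Herbert. Exact decomposition of adversarial dual-objective value functions, with applications to optimal drug dosing. arXiv:2607.14023, 2026.

[3] D. Hirsch, W. Sharpless, and S. Herbert. Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability. arXiv:2608.27654, 2026.

[4] A. Festa and R. B. Vinter. Decomposition of differential games with multiple targets. *Journal of Optimization Theory and Applications*, 169(3):848–875, 2016.

[5] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[6] S. A. Ganebny, S. S. Kumkov, S. Le Ménec, and V. S. Patsko. Model problem in a line with two pursuers and one evader. *Dynamic Games and Applications*, 2:228–257, 2012.

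[7] E. Sandier. Lower bounds for the energy of unit vector fields and applications. *Journal of Functional Analysis*, 152:379–403, 1998.

[8] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21:3801–3813, 1988.
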